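# A one-comparison proof of the $q$-ratio CMSV recovery bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yu bounded the $\ell_q$ and $\ell_1$ errors of the Basis Pursuit, the Dantzig selector and the Lasso by means of the $q$-ratio constrained minimal singular value of the measurement matrix. We derive all of their recovery bounds, for sparse and for compressible signals, from one short argument. The estimate is compared once with the true signal, and no subgradient condition is used. The argument rests on the sum of the coordinatewise minima of the magnitudes of the signal and the error. It reproduces the constants for the first two algorithms and improves the noise terms for the Lasso.

## I. Introduction

In compressive sensing, a sparse or nearly sparse signal $x\in\mathbb R^N$ has to be estimated from
$$y=Ax+w,\tag{1}$$
where the matrix $A\in\mathbb R^{m\times N}$ is known and $w\in\mathbb R^m$ is noise. Three standard estimators are the Basis Pursuit (BP) [1], the Dantzig selector (DS) [2] and the Lasso [3]. Tang and Nehorai bounded their errors through constrained minimal singular values (CMSV) of $A$, in the $\ell_2$ norm [4] and in the $\ell_\infty$ norm [5]. The main results of Zhou and Yu [6, Theorems 1 and 2] cover every $1<q\le\infty$, include the $\ell_1$ error, and allow compressible signals.

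The proofs in [6] follow the cone and tube scheme of Candès, Romberg and Tao [7]. Zhou and Yu later gave a geometric proof for the BP [8]. For $q=2$, bounds of the same type follow from the robust width property, as shown by Cahill and Mixon [9] for the BP and by Zhang [10] for the DS and the Lasso. Both [6] and [10] analyse the Lasso twice. A comparison of objective values controls the shape of the error $h$, and a separate subgradient argument controls $\|Ah\|_2$.

### A. Contributions

We prove Theorems 1 and 2 of [6] together, using only the triangle inequality, Hölder's inequality and the expansion of a square. The earlier proofs are already elementary, and we simplify them in two ways. First, the subgradient argument is removed. Second, one scalar, the overlap of the signal and the error, replaces the separate cone computations for the different algorithms and signal classes. As a result, the Lasso bounds lose a factor $1/(1-\kappa)$ in their noise terms, and all bounds hold for more estimates than the exact minimizers.

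Two ingredients are borrowed. Keeping the quadratic term in the comparison of Lasso objectives is the "basic inequality" of high-dimensional statistics [11], [12, Ch. 6]. For exactly sparse signals, our Lasso computation is essentially the one found there. Setting aside the case in which the error is below the sparsity defect is a device used in [10]. What we add is the use of the overlap, which makes the basic inequality strong enough to reach the constants of [6] for compressible signals.

### B. Organization and Notations

Section II recalls the $q$-ratio CMSV and introduces the overlap. Section III states the recovery results, Section IV compares the proof with earlier ones, and Section V concludes. Complete proofs are in the Appendix and rely on no cited result.

We fix $1<q\le\infty$ and an integer $1\le k\le N$. For $q=\infty$ we read $1/q=0$ and $q/(q-1)=1$. A vector is $k$-sparse if at most $k$ of its entries are nonzero. We write
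$$a=k^{1-1/q},\qquad \sigma_k=\min\{\|x-z\|_1:\ z\text{ is }k\text{-sparse}\}.$$
Thus $\sigma_k$ is the sum of the $N-k$ smallest of the numbers $|x_i|$.

## II. $q$-ratio CMSV and the Overlap

We begin with the quantity in which the bounds are expressed.

**Definition 1** ([13], [6]). A vector $z\ne0$ has $q$-ratio sparsity $s_q(z)=(\|z\|_1/\|z\|_q)^{q/(q-1)}$. For $s\ge1$, the $q$-ratio CMSV of $A$ is
$$\rho_{q,s}(A)=\min_{z\ne0,\ s_q(z)\le s}\frac{\|Az\|_2}{\|z\|_q}.$$

*Remarks.* For $t\ge1$ we abbreviate $\rho(t)=\rho_{q,\,t^{q/(q-1)}k}(A)$. By definition, every $z\in\mathbb R^N$ satisfies
$$\|z\|_1\le ta\|z\|_q\quad\Longrightarrow\quad\rho(t)\|z\|_q\le\|Az\|_2.\tag{2}$$
We use no other property of the CMSV.

The next quantity measures how much of $x$ a perturbation can cancel.

**Definition 2.** The overlap of $x$ and $h\in\mathbb R^N$ is
$$M=\sum_{i=1}^N\min\{|x_i|,|h_i|\}.$$

**Proposition 1.** *For all $x,h\in\mathbb R^N$,*
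$$\|x\|_1-\|x+h\|_1\le2M-\|h\|_1,\tag{3}$$
$$M\le\|h\|_1,\tag{4}$$
$$M\le a\|h\|_q+\sigma_k.\tag{5}$$

## III. Recovery Results

Let $y$ be given by (1), and let $\varepsilon\ge0$ and $\lambda>0$. The parameter $\lambda$ is written $\lambda_N\sigma$ in [6]. The three programs, all over $z\in\mathbb R^N$, are the following.

- BP: minimize $\|z\|_1$ subject to $\|y-Az\|_2\le\varepsilon$.
- DS: minimize $\|z\|_1$ subject to $\|A^T(y-Az)\|_\infty\le\lambda$.
- Lasso: minimize $F(z)=\frac12\|y-Az\|_2^2+\lambda\|z\|_1$.

In each statement, $\hat x$ is any solution of the program named. The CMSV that appears is assumed positive, since the bound is otherwise void. We start with exactly sparse signals.

**Theorem 1.** *Let $x$ be $k$-sparse.*

*1) For the BP with $\|w\|_2\le\varepsilon$,*
$$\|\hat x-x\|_q\le\frac{2\varepsilon}{\rho(2)},\qquad\|\hat x-x\|_1\le\frac{4a\varepsilon}{\rho(2)}.$$

*2) For the DS with $\|A^Tw\|_\infty\le\lambda$,*
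$$\|\hat x-x\|_q\le\frac{4a\lambda}{\rho(2)^2},\qquad\|\hat x-x\|_1\le\frac{8a^2\lambda}{\rho(2)^2}.$$

*3) For the Lasso with $\|A^Tw\|_\infty\le\kappa\lambda$ and $0<\kappa<1$,*
$$\|\hat x-x\|_q\le\frac{2(1+\kappa)a\lambda}{\rho\big(\frac2{1-\kappa}\big)^2},\qquad\|\hat x-x\|_1\le\frac{1+\kappa}{1-\kappa}\cdot\frac{4a^2\lambda}{\rho\big(\frac2{1-\kappa}\big)^2}.$$

For a general signal, the CMSV is taken over a wider cone and the sparsity defect enters the bounds.

**Theorem 2.** *Let $x\in\mathbb R^N$ be arbitrary.*

*1) For the BP with $\|w\|_2\le\varepsilon$,*
$$\|\hat x-x\|_q\le\frac{2\varepsilon}{\rho(4)}+\frac{\sigma_k}{a},\qquad\|\hat x-x\|_1\le\frac{4a\varepsilon}{\rho(4)}+4\sigma_k.$$

*2) For the DS with $\|A^Tw\|_\infty\le\lambda$,*
$$\|\hat x-x\|_q\le\frac{8a\lambda}{\rho(4)^2}+\frac{\sigma_k}{a},\qquad\|\hat x-x\|_1\le\frac{16a^2\lambda}{\rho(4)^2}+4\sigma_k.$$

*3) For the Lasso with $\|A^Tw\|_\infty\le\kappa\lambda$ and $0<\kappa<1$,*
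$$\|\hat x-x\|_q\le\frac{4(1+\kappa)a\lambda}{\rho\big(\frac4{1-\kappa}\big)^2}+\frac{\sigma_k}{a},\qquad\|\hat x-x\|_1\le\frac{1+\kappa}{1-\kappa}\cdot\frac{8a^2\lambda}{\rho\big(\frac4{1-\kappa}\big)^2}+\frac{4\sigma_k}{1-\kappa}.$$

*Remarks.* Parts 1) and 2) of both theorems are exactly the bounds of [6]. In part 3), the hypotheses, the CMSVs and the terms in $\sigma_k$ are those of [6], while each term in $\lambda$ is $1-\kappa$ times its counterpart there. Hence Theorems 1 and 2 of [6] follow at full strength.

The proof uses only that $\hat x$ is feasible and has objective value at most that of $x$. The bounds therefore hold for every iterate of a solver that meets these two conditions. They also hold when a program is restricted to any set containing $x$, convex or not.

## IV. Comparison of Proofs

Write $h=\hat x-x$, and let $S$ index $k$ entries of $x$ of largest magnitude.

### A. Steps That Are Removed

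The proof in [6] derives four cone inequalities: for the constrained programs and for the Lasso, each with sparse and with compressible signals. Here they are replaced by Proposition 1. The three arguments by contraposition for Theorem 2 are also unnecessary, because the computation for Theorem 1 applies with one constant doubled.

For the Lasso, both [6] and [10] discard the term $\frac12\|Ah\|_2^2$ from $F(\hat x)\le F(x)$. They then use the optimality condition $A^T(y-A\hat x)\in\lambda\,\partial\|\hat x\|_1$ and a bound on subgradients to obtain
$$\|Ah\|_2^2\le(1+\kappa)\lambda\|h\|_1.\tag{6}$$
Our proof does not pass through (6), which can even fail under the sole assumption $F(\hat x)\le F(x)$.

To see this, take $q=2$ and $A=I_N$, so that $\rho(t)=1$. Let $e$ be the indicator vector of $k$ coordinates, and put
$$x=2(1+\kappa)\lambda e,\qquad w=-\kappa\lambda e,\qquad\hat x=0.$$
Then $F(\hat x)=F(x)=\frac12(2+\kappa)^2\lambda^2k$, and the left side of (6) is twice the right side. In this example the $\ell_2$ bound of Theorem 1, part 3), holds with equality. Its constant is thus optimal for estimates with $F(\hat x)\le F(x)$. We make no such claim for exact minimizers.

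### B. The Role of the Overlap

The usual splitting along $S$ amounts to using $\sum_{i\in S}|h_i|+\sigma_k$ in place of $M$. That quantity satisfies (3) and (5), but it can violate (4) when $\sigma_k>0$. The standard basic inequality accordingly gives
$$\tfrac12\|Ah\|_2^2\le\lambda\big((1+\kappa)a\|h\|_q+2\sigma_k\big).$$
Used in Step 2 of the Appendix, this would put the constant $2(3+\kappa)$ in the $\ell_q$ bound of Theorem 2, part 3). For $\kappa<\sqrt5-2$, that is worse than the constant $4(1+\kappa)/(1-\kappa)$ of [6]. The overlap satisfies (4) for every signal and gives $4(1+\kappa)$. This is why the subgradient argument can be dropped without loss.

## V. Conclusion

The $q$-ratio CMSV bounds for the BP, the DS and the Lasso follow from one comparison of the estimate with the true signal. Expressed through the overlap, this comparison handles sparse and compressible signals together and improves the Lasso constants. The random matrix estimates and numerical methods of [6] concern the size of the CMSV itself. We have not revisited them, and they combine with the present bounds as before.

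## Appendix: Proofs

*Proof of Proposition 1.* For (3), sum over $i$ the inequality
$$|x_i+h_i|\ge\big||x_i|-|h_i|\big|=|x_i|+|h_i|-2\min\{|x_i|,|h_i|\}.$$
For (4), bound every minimum by $|h_i|$. For (5), bound the minimum by $|h_i|$ at $k$ indices where $|x_i|$ is largest, and by $|x_i|$ elsewhere. The first group contributes at most $a\|h\|_q$ by Hölder's inequality, and the second at most $\sigma_k$. ∎

*Proof of Theorems 1 and 2.* Let $M$ be the overlap of $x$ and $h=\hat x-x$, and note that $y-A\hat x=w-Ah$. Put $\kappa=0$ for the BP and the DS.

*Step 1: Compare $\hat x$ with $x$.* For the BP and the DS, $x$ is feasible, so $\|\hat x\|_1\le\|x\|_1$ and (3) gives $\|h\|_1\le2M$. Since $\hat x$ is feasible too, the triangle and Hölder inequalities give
$$\|Ah\|_2\le2\varepsilon\quad\text{(BP)},\qquad\|Ah\|_2^2\le\|A^TAh\|_\infty\|h\|_1\le2\lambda\cdot2M\quad\text{(DS)}.\tag{7}$$
For the Lasso, expand the square in $F(\hat x)\le F(x)$, then use the noise condition with (3), and finally use (4):
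$$\begin{aligned}\tfrac12\|Ah\|_2^2&\le\langle A^Tw,h\rangle+\lambda\big(\|x\|_1-\|x+h\|_1\big)\\&\le\lambda\big(2M-(1-\kappa)\|h\|_1\big)\\&\le(1+\kappa)\lambda M.\end{aligned}\tag{8}$$
The expression in the second line of (8) must be nonnegative. So for all three algorithms,
$$\|h\|_1\le\frac{2M}{1-\kappa}.\tag{9}$$

*Step 2: Apply the CMSV.* Put $c=1$ for Theorem 1, where $\sigma_k=0$, and $c=2$ for Theorem 2. Let $\rho=\rho\big(\frac{2c}{1-\kappa}\big)$.

If $\|h\|_q\le\sigma_k/a$, the $\ell_q$ bounds already hold. Otherwise $h\ne0$, and (5) gives $M\le ca\|h\|_q$. Then (9) and (2) give $\rho\|h\|_q\le\|Ah\|_2$. Substituting these two inequalities into (7) and (8), we obtain
$$\|h\|_q\le\frac{2\varepsilon}{\rho}\quad\text{(BP)},\qquad\|h\|_q\le\frac{4ca\lambda}{\rho^2}\quad\text{(DS)},\qquad\|h\|_q\le\frac{2c(1+\kappa)a\lambda}{\rho^2}\quad\text{(Lasso)}.$$
Let $E$ denote the right side for the algorithm at hand. In both cases $\|h\|_q\le E+\sigma_k/a$, which is the stated $\ell_q$ bound. By (9) and (5),
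$$\|h\|_1\le\frac{2\,(a\|h\|_q+\sigma_k)}{1-\kappa}\le\frac{2aE+4\sigma_k}{1-\kappa},$$
which is the stated $\ell_1$ bound. ∎
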